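# ON THE KERNELS THAT PERMIT SEQUENTIAL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Carroll (1975) proved, under a smoothness condition on the kernel, that a kernel density estimate remains asymptotically normal when the sample size is random. We determine how far that condition can be weakened. The density is bounded, and is positive and continuous at the known point where it is estimated. The kernel is a bounded density, and the bandwidth decreases and varies regularly with index $-a$, $0<a<1$.

Normality holds for all random sample sizes with $N/n\to1$ if and only if the dilations of the kernel have a finite Dudley integral. Otherwise every probability law is the limit for some stopping rules.

Carroll's own fixed-width rule has a different criterion. We find it for bandwidth $n^{-a}$, negligible bias, kernels that are $O(1/|y|)$, and a start that excludes degenerate early stopping. If the $L_2$ modulus of the kernel under dilation is asymptotic to $c(\log 1/u)^{-1/2}$, the normal limit is displaced by exactly $c\log(e/(1-a))$ standard deviations. Explicit real-analytic kernels with exponential tails give every limiting coverage from zero to the nominal level. Inspecting the data less often restores the nominal level.

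## 1. Introduction

Let $X_1,X_2,\dots$ be independent with density $f$, and put

$$f_n(x_0)=(n\varepsilon_n)^{-1}\sum_{i=1}^nK\big((x_0-X_i)/\varepsilon_n\big).$$

The following assumptions hold throughout.

(1.1a) $f$ is bounded, it is continuous at the known point $x_0$, and $\theta=f(x_0)>0$.

(1.1b) $K$ is a bounded probability density.

(1.1c) $\varepsilon_n$ decreases and $\varepsilon_{[ns]}/\varepsilon_n\to s^{-a}$ for all $s>0$, where $0<a<1$.

With $A=\theta\int K^2$, the variable

$$Z_n=(n\varepsilon_n/A)^{1/2}\big(f_n(x_0)-Ef_n(x_0)\big)$$

is asymptotically standard normal. Does this survive when $n$ is replaced by a random $N$ with $N/n\to1$ in probability?

Srivastava (1973) asserted a result of this kind. Carroll (1975) found errors in the proof and established the result under an increment condition on $K$, his (2.2). He deduced that a stopping rule of the type of Chow and Robbins (1965) gives a fixed-width interval with the right limiting coverage, and that the stopping time is asymptotically normal. His paper leaves open whether any condition like (2.2) is needed.

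The later results known to us on this problem give sufficient conditions. Stute (1983) treats fixed-width intervals, and Isogai (1992) allows more general random indices for recursive estimators. Krieger and Pickands (1981) study the estimate as a process in the bandwidth, and Einmahl and Mason (1997) approximate local empirical processes under uniform entropy conditions. For general sequences, Aldous (1978) showed that the condition of Anscombe (1952) is necessary when all random indices are allowed, but this does not tell us which kernels satisfy it. Xu and Martinsek (1995) found that Anscombe's condition fails for the maximal deviation of $f_n$, although their sequential band remains valid.

Section 2 gives a necessary and sufficient condition on $K$. Section 3 does the same for Carroll's rule, under the additional assumptions (3.1), and computes the limit law at the boundary. Section 4 contains examples. They show that Parzen's (1962) conditions on the kernel, which suffice for fixed samples, do not suffice for sequential ones. Section 5 repairs the rule. Carroll also allows $x_0$ to be estimated. Our positive results concern known $x_0$ only, while our counterexamples apply to his wider setting as well.

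Several tools are borrowed. The dichotomy in Section 2 rests on that of Belyaev (1961) for stationary Gaussian processes, in the form due to Dudley (1967) and Fernique (1975). We pass to Gaussian variables by a theorem of Chernozhukov, Chetverikov and Kato (2017). The constant in Section 3 comes from comparison with the generalized random energy model of Derrida (1985), using moment arguments that are standard for that model; see Bovier and Kurkova (2004).

## 2. Arbitrary Random Sample Sizes

Changing the sample size dilates the kernel, so we measure smoothness under dilation. Below, $C$ denotes a constant that may change from line to line, and limits in $n$ may be taken along any sequence tending to infinity. Proofs are collected at the end of each section.

**DEFINITION 2.1.** Let

$$k_u(y)=e^{u/2}K(e^uy)/\|K\|_2,\qquad \sigma(u)=\|k_u-k_0\|_2 .$$

Let $G$ be a centered Gaussian process with covariance $\int k_uk_v$. It is stationary, $\sigma$ is continuous, and $E(G(u)-G(v))^2=\sigma^2(u-v)$. Let $H(\eta)$ be the logarithm of the least number of balls of radius $\eta$, in the distance $\sigma(u-v)$, that cover $[0,1]$. The *entropy condition* is

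$$\int_0^2H(\eta)^{1/2}\,d\eta<\infty. \tag{2.1}$$

Write $u_m=\log(1/\varepsilon_m)$, and let $(\zeta_m)$ be a centered Gaussian sequence with the same covariances as $(Z_m)$.

**LEMMA 2.1.** Let $\rho^2(l,m)=E(Z_l-Z_m)^2$. Uniformly for $n/2\le l\le m\le2n$, with $v=u_m-u_l$,

$$\rho(l,m)\le C\sigma(v)+C\big((m-l)/n\big)^{1/2}. \tag{2.2}$$

If $|y|K(y)$ is bounded, then also

$$|\rho(l,m)-\sigma(v)|\le o(1)\sigma(v)+C\varepsilon_n^{1/4}+C\big((m-l)/n\big)^{1/2}. \tag{2.3}$$

**LEMMA 2.2.** Let $I_n$ be nonempty sets of integers with $\max_{m\in I_n}|m/n-1|\to0$. If $E\max_{I_n}\zeta_m\to g\in[0,\infty]$, then in probability

$$\max_{I_n}Z_m-Z_n\to g,\qquad \min_{I_n}Z_m-Z_n\to-g .$$

**THEOREM 2.1.** Assume (1.1).

(a) If (2.1) holds, then $Z_{N(d)}\xrightarrow{L}N(0,1)$ whenever the constants $n(d)\to\infty$ and $N(d)/n(d)\to1$ in probability.

(b) If (2.1) fails, then for every probability law $Q$ on the line there are stopping rules $N_n$ and constants $\delta_n\to0$ such that $n\le N_n\le(1+\delta_n)n$ and $Z_{N_n}\xrightarrow{L}Q$.

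**REMARK 2.1.** Letting $n\to\infty$ in Carroll's increment condition gives $\sigma(u)=O(u^{1/2})$. Put $\Lambda=\log(1/u)$. For (2.1) it is enough that $\sigma(u)=O(\Lambda^{-p})$ for some $p>\frac12$, because then $H(\eta)=O(\eta^{-1/p})$.

On the other hand, (2.1) fails if $\sigma(u)\ge C^{-1}(\Lambda\log\Lambda)^{-1/2}$ for all small $u$. Equally spaced points then give $H(\eta)\ge C^{-1}\eta^{-2}/\log(1/\eta)$ for small $\eta$.

**REMARK 2.2.** The rules in (b) depend on $f$. Sections 3 and 4 show that Carroll's rule, which does not, can also fail.

We use four published results. The first three may be found in Adler and Taylor (2007, Chapters 1 and 2).

**(F1)** Let $\xi,\xi'$ be centered Gaussian vectors in $R^p$. If $E(\xi_i-\xi_j)^2\le t^2E(\xi'_i-\xi'_j)^2+r$ for all $i,j$, where $t,r\ge0$, then

$$E\max\xi_i\le tE\max\xi_i'+(r\log p)^{1/2}.$$

For $r=0$ this is the Sudakov–Fernique inequality. The general case follows by adding independent $N(0,r/2)$ variables to $t\xi'$.

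**(F2)** If the coordinates of a centered Gaussian vector $\xi$ have variances at most $s^2$, then $\Pr\{|\max\xi_i-E\max\xi_i|\ge t\}\le2e^{-t^2/(2s^2)}$.

**(F3)** Let $D(\delta)$ be the supremum of $E\max_FG$ over finite sets $F\subset[0,\delta]$. If (2.1) holds, Dudley's bound gives $D(\delta)\to0$ as $\delta\to0$. If (2.1) fails, Fernique's theorem gives $D(1)=\infty$, and hence by stationarity $D(\delta)=\infty$ for every $\delta>0$.

**(F4)** Let $\xi_1,\dots,\xi_n$ be independent centered vectors in $R^p$, with $n\ge4$, $p\ge3$, $|\xi_{ij}|\le M$, and $\frac12\le n^{-1}\sum_iE\xi_{ij}^2\le2$ for all $j$. Then $n^{-1/2}\sum\xi_i$ and the centered Gaussian vector with the same covariance assign to any rectangle, bounded or not, probabilities differing by at most

$$C\big(M^2\log^7(pn)/n\big)^{1/6}.$$

This is a special case of Proposition 2.1 of Chernozhukov, Chetverikov and Kato (2017).

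**PROOF OF LEMMA 2.1.** Put $Y_i=x_0-X_i$ and

$$Z_n(u)=(n\theta)^{-1/2}\sum_{i\le n}\big(k_u(Y_i)-Ek_u(Y_i)\big),$$

so that $Z_n=Z_n(u_n)$. We have $Ek_u(Y)\le Ce^{-u/2}$. By the Schwarz inequality and dominated convergence,

$$Ek_u(Y)k_{u+v}(Y)=\int k_0(y)k_v(y)f(x_0-e^{-u}y)\,dy\to\theta\int k_0k_v \tag{2.4}$$

as $u\to\infty$, uniformly in $v$. In particular $\operatorname{Var}Z_m\to1$.

The variance of $Z_m(u_m)-Z_l(u_m)$ is $2(1-(l/m)^{1/2})\operatorname{Var}Z_m\le C(m-l)/n$. The variance of $Z_l(u_m)-Z_l(u_l)$ is

$$\theta^{-1}\int(k_v-k_0)^2(y)f(x_0-\varepsilon_ly)\,dy$$

minus a nonnegative term of order $\varepsilon_n$. This proves (2.2).

For $|y|\le\varepsilon_l^{-1/2}$ we have $f(x_0-\varepsilon_ly)=\theta+o(1)$. If $|y|K(y)$ is bounded, the integral of $(k_v-k_0)^2$ over the remaining $y$ is $O(\varepsilon_n^{1/2})$. The second variance is then $(1+o(1))\sigma^2(v)+O(\varepsilon_n^{1/2})$, which gives (2.3). ∎

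**PROOF OF LEMMA 2.2.** The vector $(Z_m)_{n/2\le m\le2n}$ is a normed sum of $2n$ independent vectors to which (F4) applies, with $M=C\varepsilon_n^{-1/2}$. By (1.1c), $n\varepsilon_n=n^{1-a+o(1)}$. Therefore

$$\sup_{\text{rectangles }S}\big|\Pr\{(Z_m)_{n/2\le m\le2n}\in S\}-\Pr\{(\zeta_m)_{n/2\le m\le2n}\in S\}\big|\to0. \tag{2.5}$$

By (2.2), $\max_{I_n}\operatorname{Var}(\zeta_m-\zeta_n)\to0$. So (F2) gives $\max_{I_n}\zeta_m-\zeta_n\to g$ in probability.

If $g<\infty$, the pair $(\zeta_n,\max_{I_n}\zeta_m)$ converges in law to $(\xi,\xi+g)$ with $\xi$ standard normal. Its distribution function consists of probabilities of rectangles, so $(Z_n,\max_{I_n}Z_m)$ has the same limit. If $g=\infty$, (2.5) gives $\max_{I_n}Z_m\to\infty$ in probability, while $Z_n$ is tight. For the minimum, change signs. ∎

**PROOF OF THEOREM 2.1.** (a) It suffices to show that $\max_{I_n}|Z_m-Z_n|\to0$ in probability when $I_n=\{m:|m-n|\le\delta_nn\}$ and $\delta_n\to0$. The points $u_m$, $m\in I_n$, lie in an interval of length $\eta_n\to0$. By (2.2) and (F1) we may compare $\zeta_m$ with a multiple of $G(u_m)+\mathbb B(m/n)$, where $\mathbb B$ is an independent Brownian motion. Thus

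$$0\le E\max_{I_n}\zeta_m\le C\big(D(\eta_n)+\delta_n^{1/2}\big)\to0,$$

and Lemma 2.2 applies with $g=0$.

(b) Call a finite set of reals *$j$-dense* if every point of $[-j,j]$ is at distance less than $1/j$ from it. We first find a finite $F_j\subset[0,1/j]$ such that $\{G(v):v\in F_j\}$ is $j$-dense with probability at least $1-1/j$.

Let $x\ge0$, $\delta>0$ and $s=\sup_{v\le\delta,\,v\ge0}\sigma(v)$. Start from $\{0\}$ and add points of $[0,\delta]$ one at a time. Adding $v$ raises the expected maximum of $G$ by at most $E|G(v)-G(0)|\le s$. Since $D(\delta)=\infty$, we can reach a finite set $F^x$ with $|E\max_{F^x}G-x|\le s$. By (F2) and symmetry,

$$\max_{F^x}G-G(0)\to x,\qquad\min_{F^x}G-G(0)\to-x$$

in probability as $\delta\to0$. Choose an integer $J$ with $\Pr\{|G(0)|>J\}<1/(2j)$. For small $\delta$, the union of the $F^x$ over the multiples $x$ of $1/(2j)$ in $[0,j+J]$ serves as $F_j$.

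For $v\in F_j$ put $m_v=[ne^{v/a}]$, so that $u_{m_v}-u_n\to v$. By (2.4) and Lindeberg's theorem,

$$\big(Z_n(u_{m_v})\big)_{v\in F_j}\xrightarrow{L}\big(G(v)\big)_{v\in F_j}.$$

Being $j$-dense is an open condition. So if $j=j(n)\to\infty$ slowly enough, the coordinates on the left form a $j$-dense set with probability tending to one.

Since $X_1$ has a continuous distribution, some function $\xi$ of $X_1$ has law $Q$. Let $N_n$ be the least $m_v$ that minimizes $|Z_n(u_{m_v})-\xi|$. It is determined by $X_1,\dots,X_n$ and lies in $[n,ne^{1/(aj)}]$, so it is a stopping rule. Also $Z_n(u_{N_n})\to\xi$ in probability. Finally, given $X_1,\dots,X_n$, the difference

$$Z_{N_n}-(n/N_n)^{1/2}Z_n(u_{N_n})$$

has mean zero and variance at most $C(N_n-n)/N_n\to0$. Hence $Z_{N_n}\to\xi$ in probability. ∎

## 3. The Fixed-Width Stopping Rule

Fix $0<\alpha<1$, and put $z=\Phi^{-1}(1-\alpha/2)$ and $b=z\|K\|_2$. The following is Carroll's Rule 4.1 for known $x_0$.

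**STOPPING RULE 3.1.** $N=N(d)$ is the least $m\ge n_0$ with $m\varepsilon_m\ge(b/d)^2f_m(x_0)$. The interval reported is $f_N(x_0)\pm d$.

Write

$$\tau=\frac{1-a}2,\qquad \nu=\Big(\frac{b^2\theta}{d^2}\Big)^{1/(1-a)},\qquad w=\frac{A^{1/2}}{2\tau\theta}\,\nu^{1-\tau}.$$

The standardized error and the standardized stopping time are

$$W_m=(m\varepsilon_m/A)^{1/2}\big(f_m(x_0)-\theta\big),\qquad U=(N-\nu)/w .$$

In this section we assume, besides (1.1):

(3.1a) $\varepsilon_m=m^{-a}$ and $EW_m\to0$.

(3.1b) Either $n_0$ is fixed and $K>0$ almost everywhere, or $n_0=n_0(d)\to\infty$ with $n_0=o(\nu)$.

(3.1c) $|y|K(y)$ is bounded.

The bias condition in (3.1a) holds if $f''$ is bounded, $\int yK=0$, $\int y^2K<\infty$ and $a>\frac15$. Something like (3.1b) is needed because the rule stops at once, for every $d$, if $f_{n_0}(x_0)=0$. Condition (3.1c) follows from Parzen's assumptions.

**LEMMA 3.1.** As $d\to0$, $N/\nu\to1$ almost surely and $EN/\nu\to1$.

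Thus the first-order behavior of $N$ requires no smoothness of $K$. Its finer behavior depends on the following quantity.

**DEFINITION 3.1.** For a bounded set $I$ containing a positive integer, let $\gamma(I)=E\max G(a\log m)$, the maximum being over the positive integers $m\in I$. A *sequence of windows* is a sequence of intervals of integers $I_n\subset[n/2,2n]$ with $|I_n|/n^{1-\tau}$ bounded away from zero and infinity.

**LEMMA 3.2.** Suppose that

$$\sigma(u)\big(\log(1/u)\big)^{1/2}\to c\in[0,\infty]\quad\text{as }u\downarrow0. \tag{3.2}$$

Then $\gamma(I_n)\to c\log(e/(1-a))$ for every sequence of windows.

**LEMMA 3.3.** Suppose that $\gamma(I_n)\to\mu<\infty$ for every sequence of windows. Then both $U$ and $W_N$ equal $Z_{[\nu]}-\mu+o_p(1)$.

**THEOREM 3.1.** Under (1.1) and (3.1), the following are equivalent:

(i) $W_N\xrightarrow{L}N(0,1)$ as $d\to0$;

(ii) $U\xrightarrow{L}N(0,1)$ as $d\to0$;

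(iii) $\gamma([n,n+n^{1-\tau}])\to0$ as $n\to\infty$.

When they hold, the coverage probability tends to $1-\alpha$.

**THEOREM 3.2.** Assume (1.1), (3.1) and (3.2), and put

$$\mu=c\,\log\frac e{1-a}.$$

If $c<\infty$, then $W_N$ and $U$ both converge in law to $N(-\mu,1)$, and

$$\Pr\{|f_N(x_0)-f(x_0)|\le d\}\to\Phi(z-\mu)-\Phi(-z-\mu). \tag{3.3}$$

If $c=\infty$, then $W_N$ and $U$ tend to $-\infty$ in probability, and the coverage probability tends to zero.

**REMARK 3.1.** Among kernels satisfying (3.2), the interval has its nominal level exactly when $c=0$. The reason is that the rule examines many bandwidths on nearly the same data, and stops at one that makes the estimate small.

For $c<\infty$ no selection of comparable range can do more damage. By Lemmas 2.2 and 3.2 and (3.4) below, every random $N'=\nu+O_p(w)$ satisfies $|Z_{N'}-Z_{[\nu]}|\le\mu+o_p(1)$.

**PROOF OF LEMMA 3.1.** This is the argument of Chow and Robbins. For each $\eta>0$, Bernstein's inequality gives

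$$\Pr\{|f_m(x_0)-\theta|>\eta\}\le2\exp(-m^{2\tau}/C)$$

for large $m$. So $f_m(x_0)\to\theta$ almost surely. By (3.1b), $N\to\infty$ almost surely.

The inequality $(N/\nu)^{2\tau}\ge f_N(x_0)/\theta$ gives $\liminf N/\nu\ge1$, so eventually $N>n_0$. The reverse inequality at $N-1$ then gives $\limsup N/\nu\le1$. For $m\ge2\nu$ we have $\Pr\{N>m\}\le\Pr\{f_m(x_0)>2^{2\tau}\theta\}$, which is summable. Hence $E(N-2\nu)^+$ is bounded, and $EN/\nu\to1$. ∎

**PROOF OF LEMMA 3.2.** Put $L=\log n$. Given a partition $\tau=t_0<t_1<\dots<t_k=1$, write $\Delta_i=t_i-t_{i-1}$, $\ell_0=|I_n|$, and $\ell_i=\lceil n^{1-t_i}\rceil$ for $i\ge1$. If $c<\infty$, then uniformly over distinct $l,m\in I_n$,

$$E\big(G(a\log l)-G(a\log m)\big)^2=\frac{c^2+o(1)}{\log(n/|l-m|)} .$$

If $c=\infty$, the left side is eventually at least the right side with any finite number in place of $c$. So it suffices to prove the upper and lower bounds for finite $c$, using only the corresponding inequality in each. Note that $\log(e/(1-a))=1+\log(1/(2\tau))$.

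*Upper bound.* Take $t_{k-1}=\frac12$. Regard $I_n$ as the block of level $0$, and cut each block of level $i-1$ into consecutive blocks of $\ell_i$ integers, the last possibly shorter. There are $O(n^{t_i-\tau})$ blocks of level $i$, and those of level $k$ are single points. Give each block of level $i\ge1$ an independent $N(0,v_i/L)$ variable, where

$$v_i=\tfrac12\big(t_{i-1}^{-1}-t_i^{-1}\big)\quad(i<k),\qquad v_k=1 .$$

Let $x_i(m)$ be the variable of the level $i$ block containing $m$, and put $T(m)=\sum_ix_i(m)$.

If $l$ and $m$ are first separated at level $i$, then $|l-m|\le\ell_{i-1}$ and $E(T(l)-T(m))^2=1/(t_{i-1}L)$. By (F1), $\gamma(I_n)\le(c+o(1))E\max T$.

Let $S_i(m)=\sum_{j\le i}x_j^2(m)/(2v_j)$. It is constant on blocks of level $i$ and has the law of $\chi_i^2/(2L)$. Since $Ee^{s\chi_i^2/2}<\infty$ for every $s<1$, Jensen's inequality gives

$$E\max_mS_i(m)\le t_i-\tau+o(1).$$

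Put $r_i=(2v_i/\Delta_i)^{1/2}$ and $r_{k+1}=0$. Then $r_i=(t_{i-1}t_i)^{-1/2}$ for $i<k$ and $r_k=2$, so the $r_i$ decrease. The inequality $x\le rx^2/(4v)+v/r$ and summation by parts yield

$$T(m)\le\tfrac12\sum_i(r_i-r_{i+1})S_i(m)+\tfrac12\sum_ir_i\Delta_i .$$

Hence

$$\limsup E\max T\le\sum_ir_i\Delta_i=1+\sum_{i<k}\Delta_i(t_{i-1}t_i)^{-1/2}.$$

As the partition of $[\tau,\frac12]$ is refined, this tends to $1+\log(1/(2\tau))$.

*Lower bound.* Now take the $t_i$ equally spaced in $[\tau,1]$. Put $h_i=[\ell_{i-1}/(4\ell_i)]$, and consider the points

$$m=\min I_n+\sum_{i=1}^kj_i\ell_i,\qquad0\le j_i<h_i .$$

For large $n$ they lie in $I_n$, and two of them whose digits first differ at place $i$ are at least $\ell_i/2$ apart. Give each string $(j_1,\dots,j_i)$ an independent $N(0,v_i/L)$ variable, where now

$$v_i=\tfrac12\big(t_i^{-1}-t_{i+1}^{-1}\big)\quad(i<k),\qquad v_k=\tfrac12 .$$

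Let $T(m)$ be the sum of the $k$ variables attached to the initial strings of $m$. Points first differing at place $i$ have $E(T(l)-T(m))^2=1/(t_iL)$. By (F1), $\gamma(I_n)\ge(c-o(1))E\max T$.

Put $q_i=\min(2t_i,1)$. For $i<k$ we have $q_i^2v_i/2\le t_{i+1}-t_i=\Delta_i$. As $k\to\infty$,

$$\sum_{i\le k}\frac{q_i^2v_i}2\to\Big(\frac12-\tau\Big)+\int_{1/2}^1\frac{dt}{4t^2}+\frac14=1-\tau,$$

$$\sum_{i\le k}q_iv_i\to\int_\tau^{1/2}\frac{dt}t+\int_{1/2}^1\frac{dt}{2t^2}+\frac12=1+\log\frac1{2\tau}.$$

Fix $0<\eta<1$ and put $y_i=(1-\eta)q_iv_i$. For large fixed $k$ it follows that

$$\sum_{j\le i}y_j^2/(2v_j)<t_i-\tau\qquad\text{for every }i\le k .$$

Let $R$ count the points whose $i$-th variable exceeds $y_i$ for every $i$. A single exceedance at place $i$ has probability $p_i=n^{-y_i^2/(2v_i)+o(1)}$. Sorting pairs of points by the length of their common initial string gives

$$\frac{ER^2}{(ER)^2}\le1+\sum_{i=1}^k\prod_{j\le i}(h_jp_j)^{-1}\to1 .$$

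So $\max T\ge\sum y_i$ with probability tending to one. Also $\max T$ is bounded below by a single $T(m)$, whose variance tends to zero. Therefore $\liminf E\max T\ge\sum y_i$. Let $k\to\infty$ and then $\eta\to0$. ∎

**PROOF OF LEMMA 3.3.** Put $n=[\nu]$. On a subset of $[n/2,2n]$ of diameter $O(n^{1-\tau})$, the last two terms of (2.3) are bounded by a negative power of $n$. Applying (F1) in both directions gives, uniformly over such sets $I$,

$$E\max_I\zeta_m=(1+o(1))\gamma(I)+o(1). \tag{3.4}$$

The stopping inequality can be written as

$$W_m\le B(m),\qquad B(m)=\theta A^{-1/2}m^\tau\big((m/\nu)^{2\tau}-1\big).$$

By the choice of $w$, and by concavity of $t^{2\tau}$,

$$B(\nu+xw)\to x\quad\text{uniformly for bounded }x, \tag{3.5a}$$

$$B(m)\le-(\nu-m)/(2w)\quad\text{for }\nu/2\le m\le\nu. \tag{3.5b}$$

Let $I(x,y)$ be the set of integers in $[\nu+xw,\nu+yw]$, and put $V=Z_n-\mu$. Since $W_m-Z_m=EW_m\to0$, Lemma 2.2 and (3.4) give

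$$\min_{I(x,y)}W_m=V+o_p(1)\quad\text{for all fixed }x<y. \tag{3.6}$$

We next exclude early stopping. By Lemma 3.1, (3.5b) and (2.5), for each positive integer $J$,

$$\Pr\{U\le-J\}\le o(1)+\Pr\{\zeta_m\le1-(\nu-m)/(2w)\text{ for some }m\in[\nu/2,\nu-Jw]\}.$$

Split this range into its intersections with the sets $I(-j-1,-j)$, $j\ge J$. By the hypothesis and (3.4), the expected maximum of $-\zeta_m$ on every piece is at most one constant $C$. For large $J$, (F2) therefore bounds the last probability by

$$\sum_{j\ge J}2\exp\{-(j/2-1-C)^2/4\},$$

which tends to zero as $J\to\infty$.

Cut $[-J,J]$ into cells $[x,x+\eta]$. Outside an event of arbitrarily small probability, when $J$ is large and then $d$ is small, we have $U>-J$ and $|V|<J-4\eta$. We may also assume that the errors in (3.5a) on $[-J,J]$, and in (3.6) on every cell, are at most $\eta$.

The first cell with $x\ge V+2\eta$ then supplies an $m$ with $W_m\le V+\eta\le B(m)$. So $U\le V+4\eta$. In particular $N\in I(-J,J)$, and

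$$V-\eta\le W_N\le B(N)\le U+\eta\le V+5\eta .$$

Since $\eta$ is arbitrary, both assertions follow. ∎

**PROOF OF THEOREM 3.1.** Suppose (iii) holds. If two sets share an integer $m$, then $\gamma(I\cup I')\le\gamma(I)+\gamma(I')$, as one sees by subtracting $G(a\log m)$ from each maximum. Every window is covered by a bounded number of intervals $[r,r+r^{1-\tau}]$, each sharing an integer with the next. So Lemma 3.3 applies with $\mu=0$, giving (i) and (ii). The statement on coverage follows from

$$|f_N(x_0)-\theta|\le d\iff|W_N|\le z(N/\nu)^\tau. \tag{3.7}$$

Suppose (iii) fails. Along some sequence of $n$, the quantity in (iii) converges to a limit in $[g,\infty]$, where $0<g<\infty$. Choose $d$ so that $\nu=n$. The integers of $[n,n+n^{1-\tau}]$ then form the set $I(0,x_1)$ for a fixed $x_1>0$.

Cut $[0,x_1]$ into cells of length $\eta<g$. Pass to a subsequence along which $\gamma(I(x,x+\eta))$ converges in $[0,\infty]$ for every cell. One of these limits is at least $g$. Otherwise Lemma 2.2 and (3.4), applied to the cells and to their union, would give different limits for $\min_{I(0,x_1)}Z_m-Z_n$.

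For that cell, Lemma 2.2 and (3.5a) give

$$\liminf\Pr\{U\le x+\eta\}\ge\Phi(x+g)>\Phi(x+\eta).$$

So (ii) fails. The function $B$ is negative below $\nu$ and increasing above $\nu$. Hence $U\le x+\eta$ implies $W_N\le B(N)\le x+\eta+o(1)$, and (i) fails too. ∎

**PROOF OF THEOREM 3.2.** For $c<\infty$, combine Lemmas 3.1–3.3 with (3.7).

For $c=\infty$, Lemmas 3.2 and 2.2 and (3.4) give $\min_{I(-J-1,-J)}W_m\to-\infty$ in probability for every $J$. By (3.5a), $U\to-\infty$ in probability. By (3.5b), $W_N\le U/2$ with probability tending to one. Now use (3.7). ∎

## 4. A Class of Examples

All these behaviors occur in one family. Let $\psi$ be an even entire function with nonnegative Taylor coefficients such that $\psi'(y)/\psi(y)\to q\in(0,\infty)$ as $y\to\infty$. Define

$$K(y)=\kappa\,\frac{1+\cos e^{\psi(y)}}{\cosh y}, \tag{4.1}$$

where $\kappa$ makes the integral one. This kernel is symmetric, bounded, real-analytic and positive almost everywhere, and it has exponential tails. Thus (1.1) and (3.1) hold when $f$ is normal, $n_0$ is fixed, and $\varepsilon_n=n^{-a}$ with $\frac15<a<1$.

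**LEMMA 4.1.** For small $u>0$, let $y_u>0$ solve $\psi(y_u)=\Lambda$, where $\Lambda=\log(1/u)$. Then, as $u\downarrow0$,

$$\sigma(u)\sim2\kappa\|K\|_2^{-1}e^{-y_u}.$$

**THEOREM 4.1.** Under (1.1) and (3.1), the kernels (4.1) behave as follows.

| $\psi(y)$ | Order of $\sigma(u)$ | Normal limit for all $N/n\to1$? | Limiting coverage of Rule 3.1 |
|---|---|---|---|
| $\cosh y$ | $\Lambda^{-1}$ | yes | $1-\alpha$ |
| $y^{-1}\sinh2y$ | $(\Lambda\log\Lambda)^{-1/2}$ | no | $1-\alpha$ |
| $r\cosh2y$, $r>0$ | $\Lambda^{-1/2}$ | no | (3.3), with $c=(2r)^{1/2}\kappa/\lVert K\rVert_2$ |
| $\cosh3y$ | $\Lambda^{-1/3}$ | no | $0$ |

As $r$ varies, the coverage in the third row takes every value in $(0,1-\alpha)$.

**REMARK 4.1.** The second row shows that the criteria of Theorems 2.1 and 3.1 differ. In the last row the interval almost never covers, although $N/\nu\to1$, $EN/\nu\to1$, and the interval based on the fixed sample size $[\nu]$ has limiting coverage $1-\alpha$.

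**REMARK 4.2.** A Lipschitz condition cannot replace (2.1). Let $\varphi$ be a smooth density supported in $[-1,1]$, and put

$$K(y)=\sum_{j\ge1}2^{-j}\varphi(y-s_j),\qquad s_j=\exp(8^j).$$

Every derivative of $K$ is bounded. For $3/s_j\le u\le1$, the function $k_u$ vanishes on $[s_j-1,s_j+1]$, so $\sigma(u)\ge2^{-j}/C$. Hence $H(2^{-j}/(3C))\ge8^j-\log3$, and (2.1) fails.

**PROOF OF LEMMA 4.1.** Write $\phi=e^\psi$ and $s=\operatorname{sech}$. Since $\|e^{u/2}s(e^u\cdot)-s\|_2=O(u)$,

$$\frac{\|K\|_2}{\kappa}\,\sigma(u)=\Big(2\int_0^\infty s^2(y)\{\cos\phi(e^uy)-\cos\phi(y)\}^2dy\Big)^{1/2}+O(u).$$

We have $e^{-y_u}=\Lambda^{-1/q+o(1)}$, so every positive power of $u$ is negligible in comparison with $e^{-y_u}$. Fix $0<\eta<1$ and split the integral at $y_u-\eta$ and $y_u$.

Since $\psi(y_u-\eta/2)/\Lambda\to e^{-q\eta/2}<1$, for $y\le y_u-\eta$ we have

$$|\phi(e^uy)-\phi(y)|\le2uy_u\,\phi'(y_u-\eta/2)=O(u^{\eta'})$$

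with some $\eta'>0$. So the first range is negligible. The second contributes $O(\eta e^{-2y_u})$.

On $[y_u,\infty)$, the square in braces equals $1$ plus a fixed linear combination of the functions $\cos\chi$, where $\chi$ is one of

$$2\phi(y),\qquad2\phi(e^uy),\qquad\phi(e^uy)\pm\phi(y).$$

Each $\chi$ has nonnegative Taylor coefficients, so $\chi'$ increases. Moreover $\chi'(y_u)\ge u\phi'(y_u)=\psi'(y_u)\to\infty$. The second mean value theorem, applied to the decreasing function $s^2/\chi'$, gives

$$\Big|\int_{y_u}^\infty s^2\cos\chi\,dy\Big|\le\frac{2s^2(y_u)}{\chi'(y_u)}=o(e^{-2y_u}).$$

Finally $2\int_{y_u}^\infty s^2\sim4e^{-2y_u}$. Let $\eta\to0$. ∎

**PROOF OF THEOREM 4.1.** If $\psi=r\cosh qy$, then $e^{qy_u}\sim2\Lambda/r$. If $\psi=y^{-1}\sinh2y$, then $e^{2y_u}\sim\Lambda\log\Lambda$. Lemma 4.1 now gives the second column and the value of $c$. The third column follows from Theorem 2.1 and Remark 2.1, and the fourth from Theorem 3.2.

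In the third row, $\|K\|_2^2/\kappa^2$ is positive and at most $8$. By dominated convergence it is continuous in $r$ and has a positive limit as $r\to0$. So $c$ takes every value in $(0,\infty)$. ∎

## 5. A Second Stopping Rule

The displacement arises because Rule 3.1 inspects a growing number of bandwidths within distance $w$ of $\nu$. It disappears if that number is kept bounded.

**STOPPING RULE 5.1.** Apply Rule 3.1, but allow stopping only at the times $\lceil j^{1/\tau}\rceil$, $j=1,2,\dots$.

**THEOREM 5.1.** Assume (1.1), (3.1a) and (3.1b), with no further condition on $K$. For Rule 5.1, $N/\nu\to1$ almost surely, $EN/\nu\to1$, $N-\nu=O_p(w)$, and $W_N\xrightarrow{L}N(0,1)$. The coverage probability tends to $1-\alpha$.

**PROOF.** The ratio of successive inspection times tends to one. So the proof of Lemma 3.1 applies, with the stopping inequality examined at the preceding inspection time.

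In $[\nu/2,2\nu]$ the gaps between inspection times are of exact order $w$. By (3.5b) and Chebyshev's inequality,

$$\Pr\{U\le-J\}\le o(1)+C\sum_{j\ge J}j^{-2}.$$

For large $J$, the set $I(J/2,J)$ contains an inspection time $m$. By (3.5a), for small $d$,

$$\Pr\{U>J\}\le\Pr\{W_m>B(m)\}\le CJ^{-2}.$$

Thus $U$ is tight. For fixed $J$, the set $I(-J,J)$ contains a bounded number of inspection times, and at each of them $W_m-Z_{[\nu]}\to0$ in mean square by (2.2). Hence $W_N=Z_{[\nu]}+o_p(1)$, and (3.7) completes the proof. ∎
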